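# A short coupling proof of the finite sum approximation to the Dirichlet process

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Coupling; Dirichlet-multinomial process; Dirichlet process; finite-dimensional Dirichlet prior; random mean; total variation distance.

*MSC 2020:* Primary 60G57; secondary 60F05, 62G99.

*Abstract:* Ishwaran & Zarepour (2002) showed that the integral of a function $g$ under the symmetric Dirichlet prior with $N$ atoms converges in distribution to its integral under the Dirichlet process with parameter $\alpha H$, provided that $g$ is $H$-integrable. This note deduces their theorem from an explicit coupling, under which the two integrals differ in mean by at most $2\alpha H(|g|)/(N+\alpha)$. The proof consists of summing a finite gamma array by rows and by columns, and evaluating one beta moment. It needs no transform, law of large numbers, tightness argument or series representation. The order $1/N$ is exact for indicators of sets $B$ with $0<H(B)<1$.

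**Une preuve courte, par couplage, de l'approximation du processus de Dirichlet par des sommes finies**

*Résumé :* Ishwaran & Zarepour (2002) ont montré que l'intégrale d'une fonction $g$ sous la loi a priori de Dirichlet symétrique à $N$ atomes converge en loi vers son intégrale sous le processus de Dirichlet de paramètre $\alpha H$, pourvu que $g$ soit $H$-intégrable. Cette note déduit leur théorème d'un couplage explicite et élémentaire, sous lequel l'écart absolu moyen entre les deux intégrales est au plus $2\alpha H(|g|)/(N+\alpha)$. L'ordre $1/N$ est exact pour les indicatrices d'ensembles $B$ tels que $0<H(B)<1$.

## 1. INTRODUCTION

Ferguson (1973) introduced the Dirichlet process as a prior for nonparametric problems and specified it by its values on finite partitions. Let $\mathcal Y$ be a Polish space with Borel σ-algebra $\mathcal B$, let $H$ be any probability measure on it, possibly with atoms, and let $\alpha>0$. A random probability measure $\mathcal P$ has the law $\mathrm{DP}(\alpha H)$ if

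$$
\big(\mathcal P(B_1),\dots,\mathcal P(B_d)\big)\sim \mathrm{Dirichlet}\big(\alpha H(B_1),\dots,\alpha H(B_d)\big) \tag{1}
$$

whenever $B_1,\dots,B_d\in\mathcal B$ partition $\mathcal Y$. Coordinates with parameter zero vanish almost surely. Such a measure exists for every $\alpha$ and $H$, and (1) determines its law. Our proofs assume nothing else about the process. We write $M(g)$ for $\int g\,dM$.

A common finite substitute for $\mathcal P$ is the *finite-dimensional Dirichlet prior*, also called the Dirichlet-multinomial process:

$$
\mathcal P_N=\sum_{k=1}^N p_k\,\delta_{Z_k},\qquad \mathbf p=(p_1,\dots,p_N)\sim\mathrm{Dirichlet}(\alpha/N,\dots,\alpha/N). \tag{2}
$$

Here the $Z_k$ are iid with law $H$ and independent of $\mathbf p$. The main approximation result of Ishwaran & Zarepour (2002), their Theorem 2, is that as $N\to\infty$,

$$
\mathcal P_N(g)\xrightarrow{\mathcal D}\mathcal P(g)\qquad\text{for every measurable } g:\mathcal Y\to\mathbb R\text{ with } H(|g|)<\infty. \tag{3}
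$$

The purpose of this note is to give a simpler proof of (3).

### 1.1. Earlier routes to the limit.

Ishwaran & Zarepour (2002) start from the fact that, given its atoms, $\mathcal P_N$ is a Dirichlet process centred at their empirical distribution. They write the distributional equation of Sethuraman (1994) in terms of characteristic functions and pass to the limit using the strong law and tightness. Sethuraman's uniqueness lemma then identifies the limit.

The same conditioning can be applied on a fixed partition. The law of large numbers and the continuity of the Dirichlet distribution in its parameters then give convergence of the finite-dimensional distributions; see Hjort (2003, Section 2.2). A second limiting argument is needed to reach integrals. See Muliere & Secchi (2003) for weak convergence, and Ghosal & van der Vaart (2017, Chapter 4) for a textbook treatment. The shortest completion we know approximates $g$ by simple functions, bounds the error uniformly in $N$, and interchanges the two limits.

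Two other routes go through the gamma process. Hjort & Ongaro (2005) take the limit of the Laplace transform of the unnormalized sum; see also Hjort (2003, Section 3.1). To obtain (3) in this way, one applies a continuity theorem, identifies the limit as a gamma process integral, and removes the normalization. Alternatively, one can combine the limit theorem of Kingman (1975) for the ranked weights with Ferguson's series representation.

### 1.2. Plan and contribution of this note.

Each of these arguments first produces a limit and then recognizes it. We instead construct, for each fixed $N$, an exact Dirichlet process that has the same weights $\mathbf p$ as $\mathcal P_N$, and compare the two sums term by term. The triangle inequality then does the work of the limit theorems, and it also gives a rate.

The ingredients are known. The fact that a suitably Dirichlet-weighted average of independent Dirichlet processes is a Dirichlet process is standard; Letac & Piccioni (2018), for example, state it for random means. The fact that a Dirichlet process with small total mass is nearly a point mass is due to Sethuraman & Tiwari (1982). We prove both in the form needed. The term-by-term comparison follows the pattern of the coupling proof of Poisson approximation by Hodges & Le Cam (1960). Our contribution is to combine these ideas into a proof of (3) with an explicit bound, a combination that we have not seen elsewhere.

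Section 2 gives the coupling and the main theorem. Section 3 records some by-products, none of which is needed for (3). The proofs are in the Appendix.

## 2. TWO SUMS WITH THE SAME WEIGHTS

Fix $N\ge1$ and put $\varepsilon=\alpha/N$. Let $(Q_1,Z_1),\dots,(Q_N,Z_N)$ be iid pairs such that

$$
Q_k\sim\mathrm{DP}(\varepsilon H),\qquad Z_k\mid Q_k\sim Q_k .
$$

Take $\mathbf p\sim\mathrm{Dirichlet}(\varepsilon,\dots,\varepsilon)$ independent of these pairs, and set

$$
\mathcal P=\sum_{k=1}^N p_k\,Q_k,\qquad\qquad \mathcal P_N=\sum_{k=1}^N p_k\,\delta_{Z_k}. \tag{4}
$$

Thus $\mathcal P_N$ is obtained from $\mathcal P$ by replacing each $Q_k$ with a single draw from it. When $\varepsilon$ is small, $Q_k(B)$ is usually close to $0$ or $1$, so the replacement changes little.

**THEOREM 1.** *In* (4), *$\mathcal P$ has the law $\mathrm{DP}(\alpha H)$ and $\mathcal P_N$ has the law* (2). *For every $N\geq 1$ and every real-valued measurable $g$ with $H(|g|)<\infty$,*

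$$
\mathrm E\,\big|\mathcal P_N(g)-\mathcal P(g)\big|\le\frac{2\alpha}{N+\alpha}\,H(|g|). \tag{5}
$$

*In particular,* (3) *holds.*

The measure $\mathcal P$ in (4) is built afresh for each $N$. Its law does not depend on $N$, which is all that convergence in distribution requires.

## 3. BY-PRODUCTS OF THE COUPLING

### 3.1. Functions without a mean.

Write $\mathbf Q=(Q_1,\dots,Q_N)$. Because $Z_k$ is drawn from $Q_k$, every measurable $g\ge0$ satisfies

$$
\mathrm E\{\mathcal P_N(g)\mid\mathbf p,\mathbf Q\}=\mathcal P(g). \tag{6}
$$

Together with Jensen's inequality, this extends (3) to every $g$ for which the limiting integral converges absolutely.

**THEOREM 2.** *Let $g$ be real-valued and measurable, and suppose that $\mathcal P(|g|)<\infty$ almost surely for $\mathcal P\sim\mathrm{DP}(\alpha H)$. Then $\mathcal P_N(g)\xrightarrow{\mathcal D}\mathcal P(g)$.*

Feigin & Tweedie (1989) showed that this hypothesis is equivalent to $H\{\log(1+|g|)\}<\infty$, though we do not use the equivalence. The same logarithmic moment appears in the transform approach of Hjort & Ongaro (2005). Theorem 2 is included for its short proof, and no priority is claimed for the statement.

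### 3.2. Total variation and marginal densities.

Ishwaran & Zarepour (2002, Theorem 4) and Nguyen, Huggins, Masoero, Mackey & Broderick (2020) assess (2) through the marginal law of the data in a hierarchical model. Catalano & Lavenant (2024) bound Wasserstein-type distances between the laws of the random measures. The coupling (4) controls the total variation distance

$$
d_{\mathrm{TV}}(M,M')=\sup_{B\in\mathcal B}|M(B)-M'(B)|
$$

between the random measures themselves, and hence the marginal laws as well.

Let $f(x\mid y)$ be jointly measurable and, for each $y$, a probability density with respect to a σ-finite measure $\lambda$. Put $f_M(x)=\int f(x\mid y)\,M(dy)$. The marginal densities of $n$ observations under the two priors are

$$
m_N(\mathbf x)=\mathrm E\prod_{i=1}^n f_{\mathcal P_N}(x_i),\qquad m_\infty(\mathbf x)=\mathrm E\prod_{i=1}^n f_{\mathcal P}(x_i).
$$

**THEOREM 3.** *For all $N,n\ge1$, with $\mathcal P_N$ and $\mathcal P$ coupled as in* (4),

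$$
\mathrm E\,d_{\mathrm{TV}}(\mathcal P_N,\mathcal P)\le\frac{\alpha}{N+\alpha},\qquad \int|m_N-m_\infty|\,d\lambda^n\le\frac{2n\alpha}{N+\alpha}. \tag{7}
$$

*In the other direction, for every coupling of the law* (2) *with $\mathrm{DP}(\alpha H)$ and every $B\in\mathcal B$,*

$$
\mathrm E\,|\mathcal P_N(B)-\mathcal P(B)|\ge\frac{\alpha\,H(B)\{1-H(B)\}}{2(1+\alpha)N}. \tag{8}
$$

Thus, for fixed $\alpha$, no coupling improves the order $1/N$ in (5) when $g$ is the indicator of a set with $0<H(B)<1$. If such a set exists, the same is true of the first bound in (7). We make no claim that the second bound in (7) is optimal.

## APPENDIX: PROOFS

We use two elementary facts about finite-dimensional distributions.

**(G)** If finitely many independent variables have $\mathrm{Gamma}(a_j)$ laws with unit scale, and $a=\sum_j a_j>0$, then their sum is $\mathrm{Gamma}(a)$. The vector divided by its sum is Dirichlet with parameters $a_j$ and is independent of the sum. Here $\mathrm{Gamma}(0)$ is the point mass at zero.

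**(B)** If $q\sim\mathrm{Beta}(\varepsilon h,\varepsilon(1-h))$ with $0\le h\le1$, where $q=h$ in the two endpoint cases, then

$$
\mathrm E\,q=h,\qquad \mathrm E\{q(1-q)\}=\frac{\varepsilon}{1+\varepsilon}\,h(1-h).
$$

By (1), fact (B) applies to $q=Q_k(B)$ with $h=H(B)$. Note that $\varepsilon/(1+\varepsilon)=\alpha/(N+\alpha)$.

***Proof of Theorem 1:*** We first check the two laws. Since $\Pr(Z_k\in B)=\mathrm E\,Q_k(B)=H(B)$, the $Z_k$ are iid $H$. They are independent of $\mathbf p$, so $\mathcal P_N$ has the law (2).

Given a measurable partition $B_1,\dots,B_d$, take an $N\times d$ array of independent variables $G_{kj}\sim\mathrm{Gamma}(\varepsilon H(B_j))$, with row sums $G_k$ and grand total $G$. By (G) applied to the rows, the normalized rows $(G_{kj}/G_k)_j$ are iid copies of $(Q_1(B_j))_j$. They are independent of $(G_k/G)_k$, which has the law of $\mathbf p$. Hence

$$
\big(\mathcal P(B_j)\big)_j\stackrel{\mathcal D}{=}\Big(\sum_{k=1}^N\frac{G_k}{G}\,\frac{G_{kj}}{G_k}\Big)_j=\Big(\frac1G\sum_{k=1}^N G_{kj}\Big)_j .
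$$

The column sums are independent $\mathrm{Gamma}(\alpha H(B_j))$ variables with total $G$, so $\mathcal P$ satisfies (1).

Now let $B\in\mathcal B$ and $q=Q_1(B)$. Given $Q_1$, the variable $\delta_{Z_1}(B)$ is $\mathrm{Bernoulli}(q)$, so its mean absolute deviation from $q$ is $2q(1-q)$. The triangle inequality, the independence of $\mathbf p$ from the pairs, and (B) give

$$
\mathrm E|\mathcal P_N(B)-\mathcal P(B)|\le\sum_{k=1}^N \mathrm E(p_k)\,\mathrm E|\delta_{Z_k}(B)-Q_k(B)|=2\,\mathrm E\{q(1-q)\}\le\frac{2\alpha}{N+\alpha}\,H(B).
$$

If $g\ge0$ is $H$-integrable, then $\mathcal P_N(g)$ and $\mathcal P(g)$ have mean $H(g)$ and are therefore finite almost surely. By the identity $M(g)=\int_0^\infty M\{g>t\}\,dt$ and Tonelli's theorem,

$$
\mathrm E|\mathcal P_N(g)-\mathcal P(g)|\le\int_0^\infty \mathrm E\big|\mathcal P_N\{g>t\}-\mathcal P\{g>t\}\big|\,dt\le\frac{2\alpha}{N+\alpha}\,H(g).
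$$

Adding the bounds for $g^+$ and $g^-$ proves (5). It follows that $\mathrm E\,\psi\{\mathcal P_N(g)\}\to\mathrm E\,\psi\{\mathcal P(g)\}$ for every bounded Lipschitz function $\psi$, which is (3). □

***Proof of Theorem 2:*** Use the coupling (4) and let $\varphi(x)=\min(|x|,1)$. This function is subadditive on $\mathbb R$, and it is nondecreasing and concave on $[0,\infty)$. For $c>0$, put $r_c=|g|\,1\{|g|>c\}$. By (6) and the conditional Jensen inequality,

$$
\mathrm E\,\varphi\{\mathcal P_N(r_c)\}\le \mathrm E\,\varphi\{\mathcal P(r_c)\}.
$$

Applying (5) to the bounded function $g\,1\{|g|\le c\}$, we obtain

$$
\mathrm E\,\varphi\{\mathcal P_N(g)-\mathcal P(g)\}\le\frac{2\alpha c}{N+\alpha}+2\,\mathrm E\,\varphi\{\mathcal P(r_c)\}.
$$

For a given $c$, the last term does not depend on $N$. Since $\mathcal P(|g|)<\infty$ almost surely, dominated convergence gives $\mathcal P(r_c)\to0$ almost surely as $c\to\infty$, and so that term tends to zero. Taking $c=\sqrt N$ shows that the left side tends to zero. Finally, every bounded Lipschitz $\psi$ satisfies $|\psi(x)-\psi(y)|\le C\varphi(x-y)$ for some constant $C$, which gives the result. □

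***Proof of Theorem 3:*** Let $A_1,A_2,\dots$ be a countable base for the topology of $\mathcal Y$. The supremum defining $d_{\mathrm{TV}}$ can be taken over the countable algebra that these sets generate, so $d_{\mathrm{TV}}(\mathcal P_N,\mathcal P)$ is measurable. Let $\Pi_r$ be the finite partition generated by $A_1,\dots,A_r$, and let $C_r(z)$ be its cell containing $z$. By (B),

$$
\mathrm E\big[1-Q_1\{C_r(Z_1)\}\big]=\sum_{B\in\Pi_r}\mathrm E\big[Q_1(B)\{1-Q_1(B)\}\big]\le\frac{\alpha}{N+\alpha}.
$$

As $r\to\infty$, the cell $C_r(z)$ decreases to $\{z\}$. The variable inside the left-hand expectation therefore increases to $1-Q_1(\{Z_1\})=d_{\mathrm{TV}}(\delta_{Z_1},Q_1)$. The first bound in (7) follows from monotone convergence and

$$
d_{\mathrm{TV}}(\mathcal P_N,\mathcal P)\le\sum_{k=1}^N p_k\,d_{\mathrm{TV}}(\delta_{Z_k},Q_k).
$$

For the second bound, replace one factor at a time to get

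$$
\int\Big|\prod_{i=1}^n f_{\mathcal P_N}(x_i)-\prod_{i=1}^n f_{\mathcal P}(x_i)\Big|\,d\lambda^n\le n\int|f_{\mathcal P_N}-f_{\mathcal P}|\,d\lambda\le2n\,d_{\mathrm{TV}}(\mathcal P_N,\mathcal P),
$$

and take expectations.

To prove (8), work first under (4) and put $h=H(B)$. Given $(\mathbf p,\mathbf Q)$, the variables $\delta_{Z_k}(B)$ are independent Bernoulli variables with means $Q_k(B)$. Also, $\sum_k\mathrm E(p_k^2)=(1+\varepsilon)/(1+\alpha)$. By (6) and (B),

$$
\mathrm E\{\mathcal P_N(B)^2\}-\mathrm E\{\mathcal P(B)^2\}=\mathrm E\operatorname{var}\{\mathcal P_N(B)\mid\mathbf p,\mathbf Q\}=\frac{1+\varepsilon}{1+\alpha}\cdot\frac{\varepsilon\,h(1-h)}{1+\varepsilon}=\frac{\alpha\,h(1-h)}{(1+\alpha)N}.
$$

The left side depends only on the two marginal laws. Since $|x^2-y^2|\le2|x-y|$ on $[0,1]$, it is at most $2\,\mathrm E|\mathcal P_N(B)-\mathcal P(B)|$ under any coupling. □
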